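# The first moment method locates the threshold for alignment of Gaussian databases of any shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two correlated Gaussian databases are observed after one of them has been relabeled by an unknown element of a finite group $G$. For weighted graphs, Ganassali showed that exact reconstruction becomes possible at $n\rho^2=4\log n$, whereas the first moment method requires $8\log n$. We ask how large such a gap can be. We prove that for every finite group, every orthogonal action and every invariant correlation structure, the first moment method gives the reconstruction threshold up to a universal factor in the signal-to-noise ratio. For a scalar correlation, this determines the critical mutual information per entry up to an additive constant, so the first moment threshold is asymptotically exact whenever it diverges. For permutation groups we obtain a counting formula for the threshold. At weak correlation the optimal factor is $2$, which makes graphs a worst case.

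The main result fails for sets of relabelings that are not groups. Its proof sends the rare, nearly symmetric databases that dominate the first moment to typical ones by optimal transport, and bounds the information created by this transport independently of the dimension.

## Introduction

**Aligning databases.** An anonymized database can often be re-identified by comparing it with a correlated, labeled one. The correlation needed depends on the shape of the data. With Gaussian entries, thresholds are known for feature vectors [DCK19, KNW21], weighted graphs [Gan20, WXY21] and attributed graphs [HTY26, YG26]. Each shape has required its own converse, usually a count of transpositions or a global entropy bound.

**The first moment method.** A sufficient condition is always available: add up the Chernoff bounds for the events that a wrong alignment beats the true one. For graphs with edge correlation $\rho$, this sum is small only when $n\rho^2$ exceeds about $8\log n$. Ganassali [Gan20] exploited the correlations between energies of permutations to reach the true value $4\log n$.

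A first moment can be dominated by rare events, and in general it may miss a threshold by an arbitrarily large factor. We show that in Gaussian alignment the loss is always bounded.

**Model of databases of arbitrary shape.** Let a finite group $G$ act on $\mathbb R^N$ by orthogonal matrices. Let $R$ be a symmetric matrix that commutes with this action, with $0\prec R\prec I$. We observe $A$ and

$$B=R\,g^*A+(I-R^2)^{1/2}Z, \tag{1}$$

where $g^*$ is uniform on $G$, the vectors $A,Z$ are standard Gaussian, and all three are independent. The goal is to recover $g^*$. The *signal-to-noise ratio* is the matrix $S=R^2(I-R^2)^{-1}$.

The model of [Gan20] is the case $R=\rho I$, with the symmetric group $\mathcal S_n$ acting on pairs. Other choices give vectors with arbitrary covariance, attributed graphs, tensors, tables with shuffled rows and columns, and data with unknown signs or discrete phases. In fact (1) covers every centered nondegenerate Gaussian pair whose law is invariant under a linear action of $G$ on both components. To see this, whiten both components, take the polar decomposition of the cross-covariance, and discard the uncorrelated directions.

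### Main results

Let $\mathsf P(S)$ be the success probability of the MAP estimator, which is the largest possible. Let $\mathsf H(S)$ be the conditional entropy of $g^*$ given $(A,B)$. With $K_g=(I-g)^T(I-g)$, the *first moment* is

$$U(S):=\sum_{g\in G}\mathbb E\,e^{-\frac18\|S^{1/2}(A-gA)\|^2}=\sum_{g\in G}\det\big(I+\tfrac14SK_g\big)^{-1/2}. \tag{2}$$

The identity contributes $1$, and $U(S)-1$ is the union bound considered in [Gan20, Section 2.1]. The first theorem is classical.

**Theorem 1 (Achievability part).** *We have $\mathsf H(S)\le\log U(S)$ and $\mathsf P(S)\ge1/U(S)$.*

Our main result reverses it.

**Theorem 2 (Converse part).** *For every $N$, $G$ and $S$,*

$$\mathsf H(S)\ge\log U(e^{10}S)\qquad\text{and}\qquad \mathsf P(S)\le\frac1{1+\frac15\log U(e^{11}S)}.$$

Thus, along any sequence of models,

$$U(S)\to1\ \Longrightarrow\ \mathsf P(S)\to1\ \Longrightarrow\ U(e^{11}S)\to1,$$

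$$U(e^{11}S)\to\infty\ \Longrightarrow\ \mathsf P(S)\to0\ \Longrightarrow\ U(S)\to\infty.$$

When $R=\rho I$, the mutual information per entry is $\iota=\frac12\log\frac1{1-\rho^2}$. Multiplying $S$ by $e^{11}$ increases $\iota$ by at most $11/2$. Hence the first moment threshold for $\iota$ is asymptotically exact whenever it tends to infinity.

For a nontrivial group of permutations of the $N$ entries, the threshold can be read from a count. Let $\mathrm{ind}(g)$ be $N$ minus the number of cycles of $g$, and put

$$\theta=\theta(G):=\max_{j\ge1}\ \frac1j\log\sharp\{g\in G:\mathrm{ind}(g)\le j\}.$$

**Corollary 3.** *Let $R=\rho I$, and let $\iota_c$ be the infimum of the values of $\iota$ at which $\mathsf P\ge0.9$. Then*

$$\max(\theta-7,\ e^{-13}\theta)\le\iota_c\le\min(\theta+3,\ 8\theta).$$

*Moreover, $\mathsf P\to1$ if $\iota-\theta\to+\infty$, and $\mathsf P\to0$ if $\iota-\theta\to-\infty$.*

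For example, shuffling the rows of an $n\times d$ table gives $\theta=\frac1d\log\big(1+\binom n2\big)$. This agrees with the threshold $d\iota=2\log n$ of [DCK19].

At weak correlation, a separate and shorter argument gives the best constant.

**Theorem 4 (Weak correlation).** *If $4\|S\|_{\rm op}<\alpha<1$, then*

$$\mathsf P(S)\le U\Big(\frac{2S}{\alpha-4\|S\|_{\rm op}}\Big)^{-(1-\alpha)}.$$

When $\|S\|_{\rm op}\to0$, the factor $e^{11}$ in the implications above can therefore be replaced by $2+\varepsilon$. It cannot be replaced by a number below $2$. Indeed, for graphs we have $N=\binom n2$ and $\operatorname{Tr}K_g\le2N$, so $U(sI)\ge n!\,e^{-Ns/4}$. This diverges for $ns\le(8-\varepsilon)\log n$, while reconstruction succeeds at $(4+\varepsilon)\log n$ by [Gan20].

**Related work.** The papers cited above give sharper constants for their particular shapes. We know of no earlier converse that matches the first moment for all groups and all correlations.

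Theorem 2 has the flavor of the Kahn–Kalai theorem [PP24], but it has no logarithmic loss and no optimization over substructures. General families of planted subgraphs are studied in [MNSSZ23, HL26]. The closest precedents bound the distance distribution of a decodable linear code [HSS21] or lattice [CDLP13]. In those works the set of codewords is fixed. Here it is the random orbit $\{gA\}$, and the average over $A$ in (2) is the main difficulty.

### Paper organization

Section 1 introduces the posterior distribution and a lemma on optimal transport. Section 2 proves Theorem 1 and shows that its converse needs the group structure. Section 3 proves Theorem 2. Appendix A contains a variance estimate and the proofs of Corollary 3 and Theorem 4.

## 1. Preliminaries

### 1.1 Definitions and notations

We write $\preceq$ for the order on symmetric matrices, $H$ for Shannon entropy and $h$ for differential entropy. Logarithms are natural. The letters $Z,Z_1,Z_2$ denote standard Gaussian vectors, independent of all other variables unless stated otherwise.

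We use two standard entropy bounds. For a random vector $V$ and a matrix $\omega\succ0$, nonnegativity of the relative entropy with respect to $\mathcal N(0,\omega)$ gives

$$h(V)\le h(Z)+\tfrac12\log\det\omega+\tfrac12\big(\mathbb E\langle V,\omega^{-1}V\rangle-N\big). \tag{3}$$

If $X$ is centered, with finite entropy and covariance $C\preceq I$, and if $r\succ0$, then

$$h(X+rZ)-h(X)\ge\tfrac12\log\frac{\det(C+r^2)}{\det C}\ge\tfrac12\log\det(I+r^2). \tag{4}$$

The first inequality is data processing for the relative entropy between $X$ and $\mathcal N(0,C)$.

### 1.2 Posterior distribution and relative energy

Observing $B$ amounts to observing $W=S^{1/2}\xi+Z$, where $\xi=g^*A$ is standard Gaussian. The posterior distribution $p$ of $g^*$ satisfies $p(gg^*)/p(g^*)=e^{-\delta_g(\xi,Z)}$, with *relative energy*

$$\delta_g(x,z)=\tfrac12\|S^{1/2}(x-gx)\|^2+\langle z,S^{1/2}(x-gx)\rangle.$$

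Define

$$\eta:=-\log p(g^*)=\log\sum_g e^{-\delta_g(\xi,Z)},\qquad F_S(x):=\mathbb E\log\sum_g e^{-\delta_g(x,Z)}.$$

For $k\in G$ we have $\delta_g(kx,kz)=\delta_{k^{-1}gk}(x,z)$, so $F_S$ is $G$-invariant. It follows that

$$F_S(x)=H\big(g^*\mid S^{1/2}g^*x+Z\big),\qquad \mathsf H(S)=\mathbb E\eta=\mathbb E F_S(A).$$

By the Gibbs variational principle, every probability distribution $\pi$ on $G$ satisfies

$$F_S(x)\ge H(\pi)-\tfrac12\sum_g\pi(g)\langle x,SK_gx\rangle. \tag{5}$$

Since noise can always be added to $W$, the function $\mathsf H(tS)$ is nonincreasing in $t$ and $\mathsf P(tS)$ is nondecreasing.

### 1.3 Optimal transport seen from the midpoint

Fix a matrix $Q\succ0$. In this subsection, norms, gradients and Legendre transforms refer to the inner product $\langle x,y\rangle_Q=\langle x,Qy\rangle$.

Let $X$ have a positive density and a finite second moment. By the Brenier–McCann theorem [Bre91, McC95], there is a convex function $\varphi:\mathbb R^N\to\mathbb R$ such that $Y=\nabla\varphi(X)$ has law $\mathcal N(0,I)$. The map $\nabla\varphi$ is unique almost everywhere. Put $M=(X+Y)/2$.

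**Lemma 1.1.** *There is a function $\psi$ with Lipschitz gradient $u$ such that $u(M)=(Y-X)/2$ and the following holds. Let $w=\mathbb E\|u(M)\|_Q^2$. For any jointly distributed $X',Y',M'$ such that $X'\overset d=X$, $Y'\overset d=Y$ and $M'$ is square integrable,*

$$2\,\mathbb E[\psi(M')-\psi(M)]\le\mathbb E\|M'-X'\|_Q^2-w, \tag{6}$$

$$2\,\mathbb E[\psi(M')-\psi(M)]\ge w-\mathbb E\|Y'-M'\|_Q^2+\tfrac12\mathbb E\|Y'-M'-u(M')\|_Q^2. \tag{7}$$

The proof uses Minty's parametrization of a monotone graph. A closely related Fenchel–Young inequality with remainder appears in [Car23].

*Proof.* Define

$$2\psi(m)=\min_x\big\{\varphi(x)-\tfrac12\|x\|_Q^2+\|m-x\|_Q^2\big\}=\min_x\big\{\varphi(x)+\tfrac12\|x-2m\|_Q^2\big\}-\|m\|_Q^2.$$

By the basic properties of proximal maps [Mor65], the minimizer $\hat x$ is a Lipschitz function of $m$, characterized by $2m-\hat x\in\partial\varphi(\hat x)$. Moreover, $\psi$ is differentiable with gradient $u(m)=m-\hat x$. At $m=M$ we have $\hat x=X$, so $u(M)=(Y-X)/2$.

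By definition,

$$2\psi(m)\le\varphi(x)-\tfrac12\|x\|_Q^2+\|m-x\|_Q^2,$$

with equality at $(m,x)=(M,X)$. Next, insert $\varphi(\hat x)\ge\langle\hat x,y\rangle_Q-\varphi^*(y)$ in the value of the minimum and expand the squares. This gives

$$2\psi(m)\ge\tfrac12\|y\|_Q^2-\varphi^*(y)-\|y-m\|_Q^2+\tfrac12\|y-m-u(m)\|_Q^2,$$

with equality at $(m,y)=(M,Y)$.

Since $\psi$ grows at most quadratically, the equality cases show that $\varphi(X)$ and $\varphi^*(Y)$ are integrable. Take expectations at $(M',X')$ and at $(M',Y')$, and subtract the equality cases. ∎

## 2. Achievability result

### 2.1 Proof of Theorem 1

We have $\mathbb E\,e^{-\delta_g(x,Z)/2}=e^{-\|S^{1/2}(x-gx)\|^2/8}$. Since $g^*$ has conditional law $p$,

$$U(S)=\mathbb E\sum_g\sqrt{p(g)/p(g^*)}=\mathbb E\Big(\sum_g\sqrt{p(g)}\Big)^2.$$

Rényi entropies decrease with their order, so $2\log\sum_g\sqrt{p(g)}\ge H(p)\ge-\log\max_g p(g)$. Taking expectations and using Jensen's inequality at both ends gives $\log U(S)\ge\mathsf H(S)\ge-\log\mathsf P(S)$. ∎

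### 2.2 The first moment method fails without a group

Take $S=sI$, and draw $g^*$ uniformly from the transpositions $(1\ j)$, $2\le j\le N$. Any two of them differ by a $3$-cycle, so the first moment equals

$$1+\frac{N-2}{1+3s/4}.$$

It diverges whenever $s=o(N)$.

However, if $g^*=(1\ j)$, every other candidate $g$ satisfies $\|g^*A-gA\|\ge|A_1-A_j|$. The MAP estimator thus errs with probability at most $\mathbb E\min\big(1,Ne^{-s(A_1-A_2)^2/8}\big)$, which vanishes as soon as $s/\log N\to\infty$.

In this example the first moment is carried by the rare event $A_1\approx A_j$. A proof of Theorem 2 must use the group law to control such events.

## 3. Converse bound: transporting nearly symmetric databases

We first build a random database $X$ that has many approximate symmetries, and is therefore hard to align. We then transport $X$ to a Gaussian database $Y$. The main step shows that the information about the relabeling gained in this way is at most $h(Y)-h(X)$, up to an error that a constant change of $S$ absorbs.

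### 3.1 Planting an approximate symmetry

Set $T=13S$, and let $\nu$ be a probability distribution on $G$ that is invariant under conjugation. Draw $\gamma\sim\nu$, and then

$$X\sim\mathcal N(0,\Sigma_\gamma),\qquad \Sigma_g:=(I+TK_g)^{-1}\preceq I.$$

Since $\Sigma_{kgk^{-1}}=k\Sigma_gk^{-1}$, the law of $X$ is $G$-invariant. Put

$$\Delta:=h(Z)-h(X),\qquad J:=\mathbb E\operatorname{Tr}(I-\Sigma_\gamma)=\mathbb E\langle X,TK_\gamma X\rangle.$$

Roughly speaking, $J$ counts the directions in which $X$ has been compressed. It may be far smaller than $N$.

Apply (5) with $\pi$ equal to the law of $\gamma$ given $X$. Since $H(\gamma\mid X)=H(\nu)-h(X)+h(X\mid\gamma)$, we obtain

$$\mathbb EF_T(X)-\Delta\ge H(\nu)-\tfrac12\mathbb E\log\det(I+TK_\gamma)-\tfrac12J. \tag{8}$$

**Proposition 3.1.** *We have $\mathsf H(S)\ge\mathbb EF_T(X)-\Delta-2.51\,J$.*

We prove this in the next two subsections. We first deduce the entropy bound of Theorem 2.

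By convexity of the exponential, for $x,\lambda\ge0$,

$$\log(1+x)+\lambda\frac{x}{1+x}\le\log(1+e^\lambda x).$$

Apply this to the eigenvalues of $TK_\gamma$ with $\lambda=6.02$, and note that $13e^{6.02}\le e^{10}/4$. Then (8) and Proposition 3.1 give

$$\mathsf H(S)\ge H(\nu)-\tfrac12\mathbb E\log\det\big(I+\tfrac14e^{10}SK_\gamma\big).$$

Choose $\nu(g)$ proportional to $\det(I+\frac14e^{10}SK_g)^{-1/2}$, which is invariant under conjugation. The right-hand side then equals $\log U(e^{10}S)$, as required.

### 3.2 Stability of the transport under noise

Let $r=T^{-1/2}$ and $Q=T+4I$. For $t\in[1,3]$, define positive definite matrices $\kappa,\tau,c,\omega$ by

$$\kappa^2=\frac{t(I+r^2)}{Q-tI},\qquad \tau=r^2+\kappa^2,$$

$$c^2=(I+\tau)^{-1}=\frac{I-tQ^{-1}}{I+r^2},\qquad \omega=\kappa^2c^2(I+r^2)=\frac{t(I+r^2)}{Q}.$$

All of them are functions of $T$, so they commute with each other, with $G$ and with every $\Sigma_g$. They are scalars when $R=\rho I$. Writing a dot for $d/dt$, direct computation gives

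$$\kappa^2\preceq3r^2,\qquad \omega^{-1}\preceq\frac{Qc^2}{t(1-t/4)},\qquad Qc^2\dot\tau=\omega^{-1}\kappa^2. \tag{9}$$

Let $Y,M,\psi,u,w$ be given by Section 1.3 for this $X$ and this $Q$. Set

$$M_t=c\,(M+\tau^{1/2}Z),\qquad \Psi(t)=\mathbb E\psi(M_t)-\mathbb E\psi(M).$$

The next lemma says that the displacement $u(M)$ can be estimated from a noisy midpoint, with an error governed by $J$ rather than $N$.

**Lemma 3.2.** *For $t\in[1,3]$ we have $\mathbb E\|u(M_t)-c\,u(M)\|_Q^2\le4\Psi(t)$. Moreover, $\Psi(1)\le J$.*

*Proof.* The vector $Y'=c(Y+\tau^{1/2}Z)$ is standard Gaussian, and $Y'-M_t=c\,u(M)$. Since $c\preceq I$, we have $\mathbb E\|c\,u(M)\|_Q^2\le w$. The first claim follows from (7).

Now let $X'=c(X+\tau^{1/2}\Sigma_\gamma^{1/2}Z)$. Given $\gamma$, its law is $\mathcal N(0,\Sigma_\gamma)$, so $X'\overset d=X$. Also,

$$M_t-X'=c\,u(M)+c\,\tau^{1/2}(I-\Sigma_\gamma^{1/2})Z.$$

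Hence (6) gives

$$2\Psi(t)\le\mathbb E\operatorname{Tr}\big[Q(I-c^2)(I-\Sigma_\gamma^{1/2})^2\big].$$

At $t=1$ we have $Q(I-c^2)=(2T+4I)(T+I)^{-1}$. For $x\ge0$,

$$\Big(1-\frac1{\sqrt{1+x}}\Big)^2=\frac{x}{1+x}\cdot\frac{x}{(1+\sqrt{1+x})^2}\le\frac x{1+x}\cdot\frac x{4+x}.$$

Since $K_g\preceq4I$, this yields $(I-\Sigma_g^{1/2})^2\preceq T(I+T)^{-1}(I-\Sigma_g)$. Finally, $(2T+4I)\,T\,(I+T)^{-2}\preceq2I$, so $2\Psi(1)\le2J$. ∎

### 3.3 Information created by the transport

Fix $t\in[1,3]$ and define

$$W_1=X+rZ_1,\qquad W_2=Y+rZ_1+2\kappa Z_2.$$

The two observations share the noise $Z_1$. As a result, $W_2$ brings no new information in directions where $Y=X$. This is what avoids an error of order $N$.

**Lemma 3.3.** *We have $\mathbb EF_T(X)-\mathsf H(S)\le h(W_2\mid W_1)-h(2\kappa Z_2)$.*

*Proof.* The group preserves the laws of $X$ and $Y$, and acts by isometries of $\|\cdot\|_Q$. By uniqueness, the transport map commutes with $G$ almost everywhere.

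Let $g$ be uniform on $G$ and independent of everything else. Define $W_1',W_2'$ like $W_1,W_2$, with $(gX,gY)$ in place of $(X,Y)$. Then $(W_1',W_2')\overset d=(W_1,W_2)$.

We have $H(g\mid X,Y,W_1')=\mathbb EF_T(X)$. The noise in $W_2'$ has covariance $r^2+4\kappa^2\preceq13r^2=S^{-1}$, so

$$H(g\mid X,Y,W_1',W_2')\le H(g\mid X,Y,W_2')\le\mathbb EF_S(Y)=\mathsf H(S).$$

Therefore

$$\begin{aligned}\mathbb EF_T(X)-\mathsf H(S)&\le I(g;W_2'\mid X,Y,W_1')\\&=h(W_2'\mid X,Y,W_1')-h(2\kappa Z_2)\\&\le h(W_2'\mid W_1')-h(2\kappa Z_2).\end{aligned}$$

The equality holds because $g,X,W_1'$ determine $Z_1$. ∎

**Lemma 3.4.** *We have*

$$h(W_2\mid W_1)-h(2\kappa Z_2)\le\Delta+\frac{2\Psi(t)}{t(1-t/4)}-2\Psi'(t).$$

*Proof.* In this proof we take $Z=\tau^{-1/2}(rZ_1+\kappa Z_2)$, which is standard Gaussian and independent of $M$. Put

$$W_+=\tfrac12(W_1+W_2)=M+\tau^{1/2}Z,\qquad W_-=\tfrac12(W_2-W_1)=u(M)+\kappa Z_2.$$

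Then $M_t=cW_+$. By a linear change of variables, the quantity to be bounded equals

$$h(W_+)+h(W_-\mid W_+)-h(W_1)-h(\kappa Z_2). \tag{10}$$

*Step 1: reduction to a quadratic error.* Both $X$ and $Y$ have covariance at most $I$, so $\mathbb E[MM^T]\preceq I$ and $\mathbb E[W_+W_+^T]\preceq c^{-2}$. By (3) and (4),

$$h(W_+)\le h(Z)+\tfrac12\log\det c^{-2},\qquad h(W_1)\ge h(Z)-\Delta+\tfrac12\log\det(I+r^2).$$

Define

$$\zeta=\kappa Z_2-\kappa^2c^2W_+,\qquad \varepsilon=c^{-1}u(M_t)-u(M).$$

The vectors $W_-$ and $\zeta-\varepsilon$ differ by a function of $W_+$, so $h(W_-\mid W_+)\le h(\zeta-\varepsilon)$. We bound this entropy by (3) with the matrix $\omega$. Since $\omega=\kappa^2c^2(I+r^2)$, all the determinants cancel, and (10) is at most

$$\Delta+\tfrac12\Big(\mathbb E\langle\zeta-\varepsilon,\omega^{-1}(\zeta-\varepsilon)\rangle-N\Big). \tag{11}$$

*Step 2: the square terms.* We have $\mathbb E[\zeta\zeta^T]\preceq\kappa^2-\kappa^4c^2=\omega$, and hence $\mathbb E\langle\zeta,\omega^{-1}\zeta\rangle\le N$. By (9) and Lemma 3.2,

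$$\mathbb E\langle\varepsilon,\omega^{-1}\varepsilon\rangle\le\frac{\mathbb E\|c\,\varepsilon\|_Q^2}{t(1-t/4)}\le\frac{4\Psi(t)}{t(1-t/4)}.$$

*Step 3: the cross term.* Let $V=\tau^{-1/2}Z-c^2W_+$. Then $\mathbb E[\zeta\mid M,Z]=\kappa^2V$. Differentiating $M_t$ with $M$ and $Z$ held fixed gives $\dot M_t=\frac12c\,\dot\tau V$. As $u$ is Lipschitz, we may differentiate $\Psi$ under the expectation. The last identity in (9) then gives

$$2\Psi'(t)=\mathbb E\langle u(M_t),Qc\,\dot\tau V\rangle=\mathbb E\langle c^{-1}u(M_t),\omega^{-1}\zeta\rangle.$$

Furthermore, since $u(M)=(Y-X)/2$ and $M=(X+Y)/2$,

$$\mathbb E\langle u(M),\omega^{-1}\zeta\rangle=-\mathbb E\langle u(M),(I+r^2)^{-1}M\rangle=-\tfrac14\operatorname{Tr}\big[(I+r^2)^{-1}(I-\mathbb E\Sigma_\gamma)\big]\le0.$$

Thus $\mathbb E\langle\varepsilon,\omega^{-1}\zeta\rangle\ge2\Psi'(t)$. Substituting Steps 2 and 3 in (11) proves the lemma. ∎

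*Proof of Proposition 3.1.* Let $\Lambda=\mathbb EF_T(X)-\Delta-\mathsf H(S)$, which does not depend on $t$. Let $a(t)=1/t-1/4$. Lemmas 3.3 and 3.4 give, for all $t\in[1,3]$,

$$a(t)\Lambda\le\frac{2\Psi(t)}{t^2}-2a(t)\Psi'(t)=-2(a\Psi)'(t).$$

By Lemma 3.2, $\Psi(3)\ge0$ and $\Psi(1)\le J$. Integrating over $[1,3]$ yields $(\log3-\frac12)\Lambda\le\frac32J$, and so $\Lambda\le2.51J$. ∎

### 3.4 From entropy to the probability of error

A large conditional entropy could itself be caused by a rare event. The following estimate, proved in Appendix A.1, excludes this.

**Lemma 3.5.** *Let $f(t)=\mathsf H(tS)$. In the model with signal-to-noise ratio $tS$, we have $\operatorname{Var}\eta\le-4tf'(t)$.*

Bounding the variance of an information density by a Poincaré inequality is a known technique [PV14]. Integrating such a bound against the entropy dissipation, as we do next, is an idea used for cutoff in [Sal25].

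Let $\mathcal E$ be the event that the MAP estimator succeeds, and let $p_{\max}=\max_gp(g)$. By concavity,

$$\mathbb E[\eta\mathbf 1_{\mathcal E}]=\mathbb E\big[p_{\max}\log(1/p_{\max})\big]\le\mathsf P\log(1/\mathsf P)\le1-\mathsf P.$$

The Cauchy–Schwarz inequality for $\operatorname{Cov}(\eta,\mathbf 1_{\mathcal E})$ now gives

$$\mathsf P\,\mathsf H\le1-\mathsf P+\sqrt{\mathsf P(1-\mathsf P)\operatorname{Var}\eta}.$$

Put $q=1/\mathsf P(S)-1$. By Lemma 3.5 and the monotonicity of $\mathsf P$,

$$f(t)\le q+\sqrt{-4q\,tf'(t)}\qquad(t\ge1).$$

Suppose that $f(e)>q$. Then, on $[1,e]$,

$$\frac1t\le4q\,\frac{d}{dt}\frac1{f(t)-q}.$$

Integration gives $1\le4q/(f(e)-q)$. So $f(e)\le5q$ in all cases. Together with the entropy bound, this yields

$$\log U(e^{11}S)\le\mathsf H(eS)\le5\Big(\frac1{\mathsf P(S)}-1\Big),$$

which completes the proof of Theorem 2. ∎

**Remark 3.6.** We have not optimized the constants. For $R=\rho I$, we conjecture that $e^{10}$ can be replaced by $4/(1+\sqrt{1-\rho^2})$, which lies between $2$ and $4$. We have no proof of this.

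## Appendix A. Additional proofs

### A.1 Proof of Lemma 3.5: variance of the posterior log-probability

By rescaling $S$, it suffices to treat $t=1$. Let

$$\hat\xi=\mathbb E[\xi\mid A,W]=\sum_gp(gg^*)\,g\xi,$$

which is a function of $(\xi,Z)$, and put $m=\mathbb E\|S^{1/2}(\xi-\hat\xi)\|^2$. The I-MMSE identity [GSV05], applied conditionally on $A$, states that $f'(1)=-m/2$.

The gradient of $\eta$ with respect to $Z$ is $-S^{1/2}(\xi-\hat\xi)$. The Gaussian Poincaré inequality therefore gives $\mathbb E\operatorname{Var}(\eta\mid\xi)\le m$. It remains to show that $\operatorname{Var}F_S(\xi)\le m$. A direct use of the Poincaré inequality would lose a factor $\|S\|_{\rm op}$, so we argue by duality.

Let $q_x$ be the density of $S^{1/2}g^*x+Z$. Then $F_S(x)=\log\sharp G+h(Z)+\int q_x\log q_x$. Differentiating, integrating by parts and using the $G$-invariance of $q_x$, we get

$$\nabla F_S(x)=S^{1/2}\,\mathbb E\big[(\nabla\log q_x)(S^{1/2}x+Z)\big]=-S\,\mathbb E[\xi-\hat\xi\mid\xi=x].$$

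Given $W$, the vector $\xi$ is Gaussian with covariance $D=(I+S)^{-1}$. For a polynomial $P$, set $v=S^{1/2}D\nabla P(\xi)$. Since $\mathbb E[\xi-\hat\xi\mid W]=0$,

$$\mathbb E\langle\nabla F_S(\xi),D\nabla P(\xi)\rangle=-\mathbb E\big\langle S^{1/2}(\xi-\hat\xi),\,v-\mathbb E[v\mid W]\big\rangle.$$

Apply the Cauchy–Schwarz inequality, and then the Poincaré inequality conditionally on $W$. Since $SD\preceq I$, we obtain

$$\mathbb E\langle\nabla F_S(\xi),D\nabla P(\xi)\rangle\le\sqrt m\ \Big(\mathbb E\|D^{1/2}\nabla^2P(\xi)\,D^{1/2}\|_F^2\Big)^{1/2}, \tag{12}$$

where $\|\cdot\|_F$ is the Frobenius norm.

Choose an orthonormal basis in which $D=\operatorname{diag}(d)$. Expand $F_S=\sum_ka_k\mathrm{He}_k$ in orthonormal Hermite polynomials, indexed by $k\in\mathbb N^N$, and take

$$P=\sum_{0<|k|\le n}\frac{a_k}{\langle d,k\rangle}\mathrm{He}_k,\qquad v_n=\sum_{0<|k|\le n}a_k^2.$$

The left-hand side of (12) equals $v_n$. The expectation on the right equals

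$$\sum_{0<|k|\le n}\frac{a_k^2}{\langle d,k\rangle^2}\sum_{i,j}d_id_j\,k_i(k_j-\mathbf 1_{i=j})\le v_n.$$

Hence $v_n\le m$. Letting $n\to\infty$ gives $\operatorname{Var}F_S(\xi)\le m$, and so $\operatorname{Var}\eta\le2m=-4f'(1)$. ∎

### A.2 Proof of Corollary 3: permutation groups

Write $S=sI$ and $b=e^\iota=\sqrt{1+s}$. For a complex number $z$ of modulus $1$,

$$1+\tfrac s4|1-z|^2=\big|\tfrac{b+1}2-\tfrac{b-1}2z\big|^2.$$

A cycle of length $\ell$ therefore contributes the factor $(\frac{b+1}2)^\ell-(\frac{b-1}2)^\ell$ to $\det(I+\frac s4K_g)^{1/2}$. This factor equals $\sum_{i=0}^{\ell-1}(\frac{b+1}2)^i(\frac{b-1}2)^{\ell-1-i}$, which lies between $(\frac{b+1}2)^{\ell-1}$ and $b^{\ell-1}$. Thus

$$\sum_gb^{-\mathrm{ind}(g)}\le U(S)\le\sum_g\Big(\frac2{b+1}\Big)^{\mathrm{ind}(g)}. \tag{13}$$

*Upper bounds.* By (13), $U(S)\le\sum_{j\ge0}(2e^{\theta-\iota})^j$. This is at most $10/9$ for $\iota\ge\theta+3$, and it tends to $1$ if $\iota-\theta\to\infty$.

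Next, list the elements $g_1,g_2,\dots$ of $G$ by increasing index, so that $e^{\theta\,\mathrm{ind}(g_k)}\ge k$. Since $2/(b+1)\le e^{-\iota/2}$, for $\iota\ge8\theta$ we get $U(S)\le\sum_kk^{-4}<10/9$. In each case we conclude by Theorem 1.

*Lower bounds.* Let $j$ attain the maximum defining $\theta$. Then $j\ge1$ and $j\theta\ge\log2$. Put

$$\iota'=\tfrac12\log(1+e^{11}s)\le\min\big(\iota+\tfrac{11}2,\ e^{11}\iota\big).$$

By (13), $\log U(e^{11}S)\ge j(\theta-\iota')$. Theorem 2 then shows that $\mathsf P\to0$ if $\iota-\theta\to-\infty$.

If $\mathsf P\ge0.9$, Theorem 2 gives $j(\theta-\iota')\le5/9$. Hence $\iota'\ge\theta-5/9$, and also $\iota'\ge(1-\frac5{9\log2})\theta\ge e^{-2}\theta$. Both lower bounds follow. ∎

### A.3 Proof of Theorem 4: weak correlation

We use Borell's reverse hypercontractive inequality [Bor82], which was developed as a tool for converses in [LHV18]. Let $V_1,V_2$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$. If $p_1,p_2\in(0,1)$ and $\varrho^2\le(1-p_1)(1-p_2)$, then all nonnegative functions $f_1,f_2$ satisfy

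$$\mathbb E[f_1(V_1)f_2(V_2)]\ge\|f_1\|_{p_1}\|f_2\|_{p_2}.$$

*Step 1: a fixed database.* Fix $A=a$, put $x=S^{1/2}a$, and let $\hat g$ be the MAP estimator as a function of $W$. Write $Z=Z'+Z''$, with independent Gaussian summands of covariances $\frac\alpha2I$ and $(1-\frac\alpha2)I$. Define

$$q(y)=\sum_ge^{-\|y-gx\|^2/(2\alpha)},\qquad L_g=q(gx+Z')\,e^{\|Z'\|^2/(2\alpha)}.$$

For every $g$,

$$\mathbb EL_g=\Theta:=\sum_{k\in G}e^{-\|x-kx\|^2/(4\alpha)}.$$

Let $\mathcal E_g=\{\hat g(gx+Z)=g\}$. The density of $Z'$ is $(\pi\alpha)^{-N/2}e^{-\|z\|^2/\alpha}$, and $\sum_g\mathbb P(\hat g(y+Z'')=g)=1$ for every $y$. Therefore

$$\sum_g\mathbb E[L_g^2\mathbf 1_{\mathcal E_g}]=(\pi\alpha)^{-N/2}\int q^2=\sum_g\mathbb EL_g=\sharp G\cdot\Theta.$$

The squared correlation between $Z'$ and $Z$ is $\alpha/2$. Borell's inequality with $p_1=\frac12$ and $p_2=1-\alpha$ gives

$$\mathbb E[L_g^2\mathbf 1_{\mathcal E_g}]\ge\Theta^2\,\mathbb P(\mathcal E_g)^{1/(1-\alpha)}.$$

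Averaging over $g$ and using Jensen's inequality, we find that the success probability given $A=a$ is at most $\Theta^{-(1-\alpha)}$.

*Step 2: averaging over the database.* Put

$$f_y(a)=\log\sum_ge^{-\|S^{1/2}(a-ga)\|^2/(2y)},$$

and set $y=2\alpha$, $y'=y-8\|S\|_{\rm op}>0$ and $\beta=1-\alpha$. Step 1 gives $\mathsf P(S)\le\mathbb Ee^{-\beta f_y(A)}$.

For any $a,a'$ and $g$,

$$\|S^{1/2}(a-ga)\|\le\|S^{1/2}(a'-ga')\|+2\|S\|_{\rm op}^{1/2}\|a-a'\|.$$

Combined with the inequality $(v+v')^2/y\le v^2/y'+v'^2/(y-y')$, this gives

$$f_{y'}(a')-f_y(a)\le\tfrac14\|a-a'\|^2.$$

We conclude by the argument of [Mau91]. Let $\phi$ be the standard Gaussian density and $\lambda=\beta/(1+\beta)\le\frac12$. The last inequality implies

$$\big(e^{f_{y'}(a')}\phi(a')\big)^{\lambda}\big(e^{-\beta f_y(a)}\phi(a)\big)^{1-\lambda}\le\phi\big(\lambda a'+(1-\lambda)a\big).$$

By the Prékopa–Leindler inequality,

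$$\mathbb Ee^{-\beta f_y(A)}\le\big(\mathbb Ee^{f_{y'}(A)}\big)^{-\beta}=U(4S/y')^{-\beta}.$$

Since $4/y'=2/(\alpha-4\|S\|_{\rm op})$, this proves Theorem 4. ∎
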